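# No Smooth Gating is More Sample Efficient than Sigmoid Gating in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gating functions for mixtures of experts are usually compared two at a time, through error bounds for one estimator and one loss at a fixed true parameter. We show that a single gating is best for all purposes, up to constants. Consider regression with input-dependent gates and two-layer GELU experts of any width whose output scale is fixed. Then $\mathcal O(n)$ observations from the sigmoid-gated model suffice to simulate $n$ observations from the model with the same unknown parameters and *any* other smooth permutation-equivariant gating. The guarantee is uniform over the parameter space and needs neither separation nor identifiability, so it covers every inference task at once. We also characterize the entrywise gates with this property: within a broad analytic class, they are exactly those satisfying no linear functional-differential equation with polynomial coefficients. The probit and exponential gates fail, by an arbitrarily large power of the sample size. For at most $k$ ridge experts, the minimax rate of expert estimation under the sigmoid gating is exactly $n^{-1/(2k)}$. No normalized gating can beat $n^{-1/(4k-4)}$, and the softmax cannot beat $n^{-1/(4k-2)}$. Finally, we locate the boundary between the two known regimes of the sigmoid gating at slopes of order $n^{-1/4}$.

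## 1 Introduction

A mixture of experts (MoE) [9] adds up the outputs of several sub-models, called experts, with weights that a gating mechanism computes from the input. It is a standard way to enlarge a neural network [21]. The weights traditionally come from a softmax. More recent architectures use a sigmoid [3] or a normalized sigmoid (see [13]).

Nguyen, Ho and Rinaldo [15] gave a statistical argument for the sigmoid: their expert estimation bounds improve on those known for the softmax. This leaves the design question open. A better upper bound does not show that the competitor is worse, another loss might reverse the ranking, and a third gate might beat both. Our objective is to determine which gatings are optimal, in a sense that depends on neither the loss, the estimator, nor the true parameter.

**Related works.** Least squares estimation under the softmax gating was analyzed in [14, 16]. Variants of the sigmoid gating were studied for Gaussian and multinomial logistic MoE in [13, 19]. As in [15], the upper bounds in these works have constants that depend on the true parameter, and [15] poses uniform rates as an open problem. Nguyen et al. [17] recently made the dependence on expert separation explicit for Gaussian MoE, leaving lower bounds open. Ghosh et al. [5] treat general gates, but only for the prediction error.

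For ordinary location mixtures with $k$ components, the minimax rate is $n^{-1/(4k-2)}$ when the weights are unknown [6, 22]. Hundrieser et al. [8] showed that it improves to $n^{-1/(2k)}$ when the weights are known to be equal. Theorem 4 borrows moment matching and the use of symmetric polynomials from these papers. Our notion of optimality comes from the comparison of experiments of Blackwell [2] and Le Cam [10]. We know of no earlier use of it for gating mechanisms.

**Problem setup.** A gate parameter $\theta=(\beta_0,\beta_1)\in B\subset\mathbb R\times\mathbb R^d$ defines the logit $u_\theta(x)=\beta_0+\beta_1^\top x$. An expert parameter $\eta\in\Omega\subset\mathbb R^q$ defines the expert $h(x,\eta)$. Put $\Theta=B\times\Omega$. Let $\mathcal G_k$ be the set of measures $G=\sum_{i=1}^r\delta_{(\theta_i,\eta_i)}$ on $\Theta$ with $1\le r\le k$, where atoms may repeat.

A *smooth gating* is a family $W=(W_r)_{r\ge1}$ of $C^\infty$ functions $W_r:\mathbb R^r\to\mathbb R$, each symmetric in its last $r-1$ arguments. With $u_i=u_{\theta_i}(x)$, it defines
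$$f^W_G(x)=\sum_{i=1}^r W_r\big(u_i;(u_j)_{j\ne i}\big)\,h(x,\eta_i).$$
The gating is *normalized* if the $r$ weights always sum to one, as for the softmax and the normalized sigmoid. It is *entrywise* if the $i$th weight is $g(u_i)$ for a fixed function $g$, and we then write $f^g_G$. The sigmoid gating is the entrywise gating with $\sigma(z)=1/(1+e^{-z})$.

We observe $n$ independent pairs
$$Y_i=f^W_{G_*}(X_i)+\xi_i,\qquad X_i\sim\mu,\quad \xi_i\sim\mathcal N(0,\nu),$$
where the noise is independent of the input and $\nu>0$ is fixed. Their joint law is $P^{W,n}_{G_*}$. Both $G_*\in\mathcal G_k$ and its number of atoms $k_*$ are unknown.

**Least squares estimation.** For an entrywise gating $g$ we use a measurable minimizer
$$\widehat G_n\in\operatorname*{arg\,min}_{G\in\mathcal G_k}\sum_{i=1}^n\big(Y_i-f^g_G(X_i)\big)^2 .$$

**Technical challenges.** A uniform comparison must cover configurations in which gates and experts collide. There the Taylor expansion of $f_G-f_{G'}$ cancels to an order that grows with $k$, and for wide experts the parameters are not even identifiable. We do not compute these degeneracies. We show instead that every linear relation among parameter derivatives of the sigmoid model is inherited by certain moments of the logits. The curve selection lemma turns this algebraic fact into a uniform inequality, and those moments control every smooth gating.

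Adapting the terminology of [15], we speak of **Regime 1** when gating slopes $\beta_1$ may vanish and of **Regime 2** when they may not.

**Contributions.** The results are summarized in Table 1.

**(C.1) Optimality of the sigmoid gating.** In Regime 2, for experts with a fixed scale, sigmoid-gated data can simulate data from every smooth gating at a constant cost in sample size (Theorem 2). Against entrywise gatings no condition on the scale is needed.

**(C.2) Characterization of the optimal gates.** A linear independence condition on the derivatives of $g$ is necessary and sufficient for this optimality (Theorem 3).

**(C.3) Uniform rates for expert estimation.** We find the exact minimax rate of the sigmoid gating and show that normalization nearly squares the sample complexity (Theorem 4). We also locate the transition between the two regimes (Theorem 5).

*Table 1. At most $k$ ridge GELU experts in Regime 2. Domination is defined in Definition 1.*

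| Gating | Dominated by sigmoid | Dominates sigmoid | Minimax expert error |
|---|---|---|---|
| Sigmoid | yes | yes | $\asymp n^{-1/(2k)}$ |
| Probit, exponential, polynomial | yes | no, for large $k$ | $\gtrsim n^{-1/(2k)}$ |
| Any normalized gating | yes | no | $\gtrsim n^{-1/(4k-4)}$ |
| Softmax | yes | no | $\gtrsim n^{-1/(4k-2)}$ |

**Outline.** Section 2 gives the assumptions and the rate for the regression function. Section 3 compares gatings, Section 4 treats expert estimation, and Section 5 discusses implications and limitations. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, $\mathrm{TV}$ for total variation distance and $\mathbb R[x]$ for the polynomials on $\mathbb R^d$. The constants $c,C$ and those hidden in $\lesssim,\asymp,\mathcal O$ may depend on $k,\Theta,\mu,\nu,h$ and the gatings. They do not depend on sample sizes or, unless stated, on the measures in $\mathcal G_k$.

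## 2 Preliminaries

We use the following assumptions.

**(A.1) Topological assumptions.** The support of $\mu$ has nonempty interior and lies in a closed ball $\mathcal X$. Each of $B$ and $\Omega$ is a finite union of compact convex sets with nonempty interior.

**(A.2) Analytic experts.** The function $h$ is real analytic on $\mathbb R^d\times\mathbb R^q$.

**(A.3) Input-dependent gates.** No $\theta\in B$ has slope $\beta_1=0$, and $B\cap(-B)=\emptyset$.

The second half of (A.3) removes the symmetry $\sigma(-z)=1-\sigma(z)$. It holds if the biases $\beta_0$ are negative, which still lets the slopes point in all directions. We assume (A.3) everywhere except in Theorems 1 and 5.

**Theorem 1.** *For every real analytic $g:\mathbb R\to\mathbb R$,*
$$\sup_{G_*\in\mathcal G_k}\mathbb E\,\|f^g_{\widehat G_n}-f^g_{G_*}\|_\mu^2\lesssim n^{-1}.$$

The proof is in Appendix A.2. The bound is uniform and has no logarithmic factor, which is what will make the cost of simulation constant. It also shows that least squares over $\mathcal G_k$ converges to the true regression function in both regimes. We therefore measure errors against $G_*$ itself, whereas the Regime 2 rates in [15] refer to a surrogate with extra atoms.

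## 3 Comparison of Gating Mechanisms

### 3.1 Optimality of the Sigmoid Gating

**Definition 1 (Domination).** A gating $V$ *dominates* a gating $W$ on $\mathcal G_k$ if there is a constant $C$ such that, for all $N,n\ge1$, some Markov kernel $\mathsf K$ from samples of size $N$ to samples of size $n$ satisfies
$$\sup_{G\in\mathcal G_k}\mathrm{TV}\big(\mathsf K P^{V,N}_G,\;P^{W,n}_G\big)\le C\sqrt{n/N}.$$

The kernel does not depend on $G$. Any procedure that uses $n$ samples under $W$ can thus be run on $\lceil C^2n/\alpha^2\rceil$ samples under $V$. For every $G$, the law of its output changes by at most $\alpha$ in total variation.

Let $\mathcal H$ be the set of finite sums $\sum P_{l\alpha}(x)\,\partial_\eta^\alpha h(x,\eta_l)$ with $P_{l\alpha}\in\mathbb R[x]$ and $\eta_l\in\Omega$.

**Definition 2 (Freeness, compatibility, fixed scale).** For real analytic $g$, consider finite identities
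$$\sum_{j}\sum_{m\ge0}A_{jm}(x)\,g^{(m)}(u_{\theta_j}(x))\equiv0,\qquad\theta_j\in B\text{ distinct}.\tag{1}$$

- The gate $g$ is *free* if (1) with $A_{jm}\in\mathbb R[x]$ forces all $A_{jm}\equiv0$.
- The expert $h$ is *compatible* with $g$ if (1) with $A_{jm}\in\mathcal H$ forces all $A_{jm}\equiv0$.
- The expert $h$ has *fixed scale* if some $\mathbb R[x]$-linear map $\Lambda:\mathcal H\to\mathbb R[x]$ satisfies $\Lambda h(\cdot,\eta)=1$ and $\Lambda\partial^\alpha_\eta h(\cdot,\eta)=0$ for all $\eta\in\Omega$ and $\alpha\ne0$.

Compatibility says that experts cannot imitate gates. Fixed scale says that moving $\eta$ cannot imitate rescaling the expert. Unlike strong identifiability [14, 15], neither condition asks the derivatives of $h$ to be linearly independent.

**Example.** Throughout, GELU means the widely used tanh form of [7]:
$$\varphi(z)=z\,\sigma(\tau_1z+\tau_3z^3),\qquad\tau_1=2\sqrt{2/\pi},\quad\tau_3=0.044715\,\tau_1.$$
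A *GELU network* of width $L$ is
$$h(x,\eta)=c_0+\sum_{l=1}^Lc_l\,\varphi(a_l^\top x+b_l),$$
where the weights are affine functions of $\eta$, so that some may be frozen or tied. We call the affine functions $a_l^\top x+b_l$ its neurons. The *ridge expert* $\varphi(a^\top x+b)$ of [15] is the simplest case.

**Proposition 1.** *Call $g$ tame if it is real analytic on $\mathbb R$ and is a quotient of two entire functions of order at most two.*

*(a) The sigmoid is tame and free.*

*(b) Polynomial experts and all GELU networks are compatible with every tame free gate.*

*(c) Suppose $h(x+sv,\eta)\equiv h(x,\eta)$ for a direction $v$ with $\beta_1^\top v\ne0$ on $B$. Then $h$ is compatible with $\sigma$.*

*(d) A GELU network whose neurons are nonconstant on $\Omega$ has fixed scale if $c_1+\dots+c_L\equiv1$. It also has fixed scale if $c_0$ is a nonzero constant and no two neurons occurring on $\Omega$ are opposite.*

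The proof is in Appendix B. Part (c) covers analytic networks of any depth when the router has an input feature of its own. We can now state the main result.

**Theorem 2.** *Let $h$ be compatible with $\sigma$ and let $W$ be a smooth gating. Suppose that $h$ has fixed scale or that $W$ is entrywise. Then, for every $k$,*
$$\|f^W_G-f^W_{G'}\|_\mu\lesssim\|f^\sigma_G-f^\sigma_{G'}\|_\mu\qquad\text{for all }G,G'\in\mathcal G_k,\tag{2}$$
*and the sigmoid gating dominates $W$ on $\mathcal G_k$. The same holds with $\sigma$ replaced by any real analytic $g$ with which $h$ is compatible.*

The proof is in Appendix A.3. We make three remarks.

**(i)** The theorem applies to estimating experts or gates under any loss, to testing, to confidence sets and to selecting $k_*$. It applies on every subset of $\mathcal G_k$, including subsets that vary with $n$. At constant confidence, a sample complexity upper bound for any smooth gating transfers to the sigmoid. A lower bound for the sigmoid transfers to all smooth gatings.

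**(ii)** No normalized gating dominates the sigmoid, since it reveals nothing about the gate of a lone nonzero expert. Theorem 4 shows that a strict gap remains when only the experts are of interest.

**(iii)** Assumption (A.3) and the scale condition cannot simply be dropped. Take two copies of one expert together with a different third expert, and let $W$ be the softmax.

- If the copies have zero slopes, the sigmoid sees only $\sigma(\beta_{01})+\sigma(\beta_{02})$, whereas the softmax sees $e^{\beta_{01}}+e^{\beta_{02}}$.
- If the copies have gates $\pm\theta$, their sigmoid weights sum to one for every $\theta$, whereas the softmax sees $\cosh u_\theta$.
- If an expert can be the zero function, only the softmax sees its gate.

Each situation yields pairs violating (2).

### 3.2 Characterization of the Optimal Gates

The probit gate has almost the same graph as the sigmoid, so one might expect it to be optimal too. It is not.

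**Theorem 3.** *Let $h$ be a GELU network as in Proposition 1(d), and let $g$ be tame. The following are equivalent.*

*(a) The gating $g$ dominates every smooth gating on $\mathcal G_k$, for every $k$.*

*(b) The gating $g$ dominates the sigmoid gating on $\mathcal G_k$, for every $k$.*

*(c) The gate $g$ is free.*

*Moreover, if $g$ is not free, then for every integer $p\ge1$ there are $k$ and $G_n,G_n'\in\mathcal G_k$ such that*
$$\mathrm{TV}\big(P^{\sigma,n}_{G_n},P^{\sigma,n}_{G'_n}\big)\to1,\qquad\mathrm{TV}\big(P^{g,n^p}_{G_n},P^{g,n^p}_{G'_n}\big)\to0.\tag{3}$$

The proof is in Appendix A.4. A gate satisfying a linear differential equation with polynomial coefficients is not free. This rules out the exponential, the polynomials and the probit, for which $g''=-zg'$. By (3), some tests about the router that need $n$ sigmoid samples are then impossible with $n^p$ samples. The sigmoid satisfies the *nonlinear* equation $\sigma'=\sigma(1-\sigma)$, and its infinitely many poles prevent any linear one.

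## 4 Convergence Rates for Expert Estimation

In this section $k\ge2$ and the experts are ridge functions $h(x,\eta)=\varphi(\ell_\eta(x))$, where $\ell_\eta(x)=a^\top x+b$ and $\eta=(a,b)$. We assume that $a\ne0$ on $\Omega$ and that $\Omega\cap(-\Omega)=\emptyset$.

**Hausdorff loss.** Let $\mathcal D(G,G')$ be the Hausdorff distance between the sets of expert parameters $\{\eta_i\}$ and $\{\eta'_j\}$. This loss ignores gates and multiplicities, so it does not penalize the softmax for failing to identify them.

### 4.1 Regime 2 of Gating Parameters

Define the minimax risk
$$R_n(W)=\inf_{\widetilde G_n}\sup_{G_*\in\mathcal G_k}\mathbb E\,\mathcal D(\widetilde G_n,G_*),$$
where the data follow $P^{W,n}_{G_*}$ and the infimum is over all estimators.

**Theorem 4.** *Under the sigmoid gating,*
$$\mathcal D(G,G_*)^{k_*}\lesssim\|f^\sigma_G-f^\sigma_{G_*}\|_\mu\qquad\text{for all }G,G_*\in\mathcal G_k.\tag{4}$$
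*Hence $\mathbb E\,\mathcal D(\widehat G_n,G_*)\lesssim n^{-1/(2k_*)}$ uniformly in $G_*$. Conversely:*

*(a) every smooth gating has $R_n(W)\gtrsim n^{-1/(2k)}$, so that $R_n(\sigma)\asymp n^{-1/(2k)}$;*

*(b) every normalized smooth gating has $R_n(W)\gtrsim n^{-1/(4k-4)}$;*

*(c) the softmax gating has $R_n(W)\gtrsim n^{-1/(4k-2)}$.*

The proof is in Appendix A.5. Two consequences deserve mention.

**(i)** Accuracy $\varepsilon$ costs $\varepsilon^{-2k}$ samples under the sigmoid and at least $\varepsilon^{-(4k-2)}$ under the softmax, up to constants. Although its weights are unknown, unequal and input-dependent, the sigmoid MoE behaves like the equal-weight mixture of [8].

**(ii)** The least squares rate depends on $k_*$ and not on $k$. Over-specification costs only a constant.

### 4.2 Transition to Regime 1

We now let the true slopes approach zero. Take $B=[-M,M]\times\{\|\beta_1\|\le M\}$. Fix $k_*<k$, distinct $\eta_1^*,\dots,\eta^*_{k_*}$ in the interior of $\Omega$, and biases $\beta^*_{0j}\le M$ with $\sigma(\beta^*_{0j})\ge2\sigma(-M)$. The slopes $\beta^*_{1j}$ are arbitrary and may depend on $n$. Put
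$$\gamma=\min_j\|\beta^*_{1j}\|,\qquad\Delta(\varepsilon)=\sup\big\{\mathcal D(G,G_*):G\in\mathcal G_k,\ \|f^\sigma_G-f^\sigma_{G_*}\|_\mu\le\varepsilon\big\}.$$

**Theorem 5.** *There are $c,C>0$ such that, for $0<\varepsilon\le c$, we have $\Delta(\varepsilon)\lesssim\varepsilon^{1/2}$ and*
$$\Delta(\varepsilon)\asymp\begin{cases}\varepsilon&\text{if }\gamma^2\ge C\varepsilon,\\ \varepsilon^{1/2}&\text{if }\gamma^2\le c\varepsilon.\end{cases}$$
*The constants may depend on the fixed experts and biases, but not on the slopes.*

The proof is in Appendix A.6. It quantifies the observation in [15] that two nonconstant sigmoids cannot add up to one.

By Theorem 1, least squares always has error $\mathcal O_P(n^{-1/4})$, and it has error $\mathcal O_P(n^{-1/2})$ when $n^{1/4}\gamma\to\infty$. When $n^{1/4}\gamma$ is small, some model at distance of order $n^{-1/4}$ from $G_*$ cannot be reliably distinguished from it. The two regimes therefore meet at $\gamma\asymp n^{-1/4}$.

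## 5 Discussion

We have ordered gating mechanisms by the information they carry about the parameters. The sigmoid is a greatest element of this order, and freeness identifies the tame entrywise gates that tie with it.

**Practical implications.**

**(I.1) Changing the gating function cannot improve on the sigmoid's rates.** Under the assumptions of Theorem 2, a faster rate for any task requires giving up smoothness, symmetry between experts, or linear logits.

**(I.2) Normalization itself is costly.** For $k\ge3$, Theorem 4(b) shows that forcing the weights to sum to one worsens the minimax rate, whichever function is normalized.

**Limitations and future directions.**

1. The constants are not explicit and depend on $k$ and $d$. Our results say nothing about optimization.
2. ReLU experts and Top-$K$ routing are not covered. Other analytic activations, including the Gaussian-cdf form of GELU, are covered only through Proposition 1(c).
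3. As in the theory of [15], each gating is evaluated on data that it generates. Comparing misspecified fits to a common target is a different problem.

# Supplement

Appendix A proves the theorems. Appendix B, which does not rely on Appendix A, proves the linear independence results.

## A Proof of Main Results

We use two standard bounds. For $D=f^W_G-f^W_{G'}$,
$$1-e^{-cn\|D\|_\mu^2}\le\mathrm{TV}\big(P^{W,n}_G,P^{W,n}_{G'}\big)\le\sqrt{n/(4\nu)}\,\|D\|_\mu.\tag{5}$$
The upper bound is Pinsker's inequality. The lower bound holds because the Hellinger affinity of one observation is $\mathbb E\,e^{-D(X)^2/(8\nu)}$ and $D$ is uniformly bounded on $\mathcal X$.

### A.1 A Substitution Lemma

Let $\mathbb H$ be the $L^2$ Sobolev space on $\mathcal X$ of an integer order greater than $d/2+2$. It is a Hilbert space that embeds continuously in $C^2(\mathcal X)$.

Write $\omega=(\theta,\eta)$. A *jet functional* $T$ is a finite linear combination of partial derivatives in $\omega$, of any orders including zero, evaluated at points of $\Theta$. It maps a function $K(x,\omega)$ to a function $TK$ of $x$.

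**Lemma 1.** *Let $K,K'$ be real analytic in $(x,\omega)$. Suppose that $TK\equiv0$ implies $TK'\equiv0$ for every jet functional $T$. Then, for all $G,G'\in\mathcal G_k$,*
$$\Big\|\int K'(\cdot,\omega)\,d(G-G')(\omega)\Big\|_{\mathbb H}\lesssim\Big\|\int K(\cdot,\omega)\,d(G-G')(\omega)\Big\|_\mu .$$

Checking an analytic inequality along arcs is classical [11], and the case $K'=K$ is a Bernstein-type inequality in the spirit of [20]. We use the *curve selection lemma* [12]: if a set $S$ is defined near $z_0\in\overline S$ by finitely many strict real analytic inequalities, then some real analytic arc $z(t)$, $|t|<1$, has $z(0)=z_0$ and $z(t)\in S$ for $0<t<1$.

*Proof.* Fix the numbers of atoms $r,r'$ of $G,G'$, and list all the atoms in a vector $p$. Let $U(p)\in L^2(\mu)$ and $V(p)\in\mathbb H$ be the integrals of $K$ and $K'$ respectively. By compactness it suffices to prove $\|V\|_{\mathbb H}\le C\|U\|_\mu$ near each $p_0\in\Theta^{r+r'}$.

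Since $\mathcal X$ is compact, Cauchy's estimates show that $U$ and $V$ are norm-convergent power series near $p_0$. Their squared norms are therefore real analytic. If no $C$ works near $p_0$, then $(p_0,0)$ lies in the closure of
$$S=\{(p,\lambda):\lambda>0,\ \|U(p)\|_\mu^2<\lambda\|V(p)\|_{\mathbb H}^2\}.$$

Take an arc $(p(t),\lambda(t))$ from the curve selection lemma. Then $V(p(t))\ne0$ for $t>0$, so it vanishes at $t=0$ to a finite order $m\ge0$. As $\lambda(t)\to0$, we have $\|U(p(t))\|_\mu=o(t^m)$. Thus the $m$th derivative of $U(p(t))$ at zero vanishes, while that of $V(p(t))$ does not.

By the chain rule these derivatives are $TK$ and $TK'$ for one and the same jet functional $T$. The analytic function $TK$ vanishes on the support of $\mu$, hence everywhere by (A.1). This contradicts the hypothesis. ∎

### A.2 Proof of Theorem 1

Put $D=f^g_{\widehat G_n}-f^g_{G_*}$. Lemma 1 with $K=K'=g(u_\theta)h(\cdot,\eta)$ gives $\|D\|_{\mathbb H}\lesssim\|D\|_\mu\lesssim1$.

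Evaluation at $x\in\mathcal X$ is represented by an element $e_x\in\mathbb H$ of uniformly bounded norm. Define
$$Z_1=\Big\|\frac1n\sum_i\xi_ie_{X_i}\Big\|_{\mathbb H},\qquad Z_2=\Big\|\frac1n\sum_ie_{X_i}\otimes e_{X_i}-\mathbb E[e_X\otimes e_X]\Big\|_{\mathbb H\otimes\mathbb H}.$$
These are norms of averages of independent centered Hilbert space vectors, so $\mathbb EZ_1^2+\mathbb EZ_2^2\lesssim1/n$.

By the definition of least squares,
$$\frac1n\sum_iD(X_i)^2\le\frac2n\sum_i\xi_iD(X_i)\le2Z_1\|D\|_{\mathbb H}.$$
Therefore
$$\|D\|_\mu^2\le2Z_1\|D\|_{\mathbb H}+Z_2\|D\|_{\mathbb H}^2\lesssim(Z_1+Z_2)\|D\|_\mu.$$
So $\|D\|_\mu\lesssim Z_1+Z_2$, and the theorem follows. ∎

### A.3 Proof of Theorem 2

We treat a general $g$ with which $h$ is compatible. Put $\varepsilon=\|f^g_G-f^g_{G'}\|_\mu$.

**Step 1 - Moments of the logits.** A derivative of $\psi(u_\theta(x))$ of order $m$ in $\theta$ is a monomial in $x$ times $\psi^{(m)}(u_\theta(x))$. So each jet functional $T$ acts on products by
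$$T\big[\psi(u_\theta)\tilde h(\cdot,\eta)\big]=\sum_{j,m}\psi^{(m)}(u_{\theta_j})\sum_{l,\alpha}P_{jml\alpha}\,\partial^\alpha_\eta\tilde h(\cdot,\eta_l).\tag{6}$$
Here the $\theta_j\in B$ are distinct, $\eta_l\in\Omega$, and the polynomials $P_{jml\alpha}$ depend on $T$ but not on $\psi$ or $\tilde h$.

Suppose $T[g(u_\theta)h]\equiv0$. By compatibility every inner sum in (6) vanishes for $\tilde h=h$. Hence $T[\psi(u_\theta)h]\equiv0$ for every analytic $\psi$. Take $\psi(z)=z^m$ in Lemma 1. For $x\in\mathcal X$ and $0\le m<2k$ we obtain
$$\Big|\sum_iu_i^m\,h(x,\eta_i)-\sum_i(u'_i)^m\,h(x,\eta'_i)\Big|\lesssim\varepsilon.\tag{7}$$

If $h$ has fixed scale, applying $\Lambda$ to the vanishing inner sums gives $\sum_lP_{jml0}=0$. This says that they also vanish for $\tilde h=1$. In that case Lemma 1 also gives
$$\Big|\sum_iu_i^m-\sum_i(u_i')^m\Big|\lesssim\varepsilon.\tag{8}$$

**Step 2 - Smooth functions of one logit.** Let $I$ be a compact interval containing all possible logits on $\mathcal X$. Fix $x\in\mathcal X$ and set
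$$\rho=\sum_ih(x,\eta_i)\delta_{u_i},\qquad\pi=\sum_i\delta_{u_i},$$
with $\rho',\pi'$ defined likewise from $G'$.

These measures live on a common set of at most $2k$ points. On that set, a smooth $\psi$ agrees with its Newton interpolation polynomial, which has degree less than $2k$. A divided difference of order $j$ is at most $\sup_I|\psi^{(j)}|/j!$ in absolute value. The coefficients of the polynomial are thus $\mathcal O(\|\psi\|_{C^{2k-1}(I)})$, however close the points are. So (7) and (8) respectively imply
$$\Big|\int\psi\,d(\rho-\rho')\Big|\lesssim\|\psi\|_{C^{2k-1}(I)}\,\varepsilon,\qquad\Big|\int\psi\,d(\pi-\pi')\Big|\lesssim\|\psi\|_{C^{2k-1}(I)}\,\varepsilon.\tag{9}$$
The first bound proves (2) for entrywise $W$.

**Step 3 - General gatings.** Assume fixed scale. If $G$ and $G'$ have different numbers of atoms, then (8) with $m=0$ gives $\varepsilon\gtrsim1$, and (2) follows from boundedness.

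Otherwise both have $r$ atoms. By symmetry,
$$f^W_G(x)=\frac1{(r-1)!}\sum_{i_1,\dots,i_r=1}^rh(x,\eta_{i_1})\,W_r(u_{i_1};u_{i_2},\dots,u_{i_r})\prod_{a<b}\big(1-\mathbf 1\{i_a=i_b\}\big).$$
Expand the product. Each term forces the indices to agree within the blocks of a partition and leaves them otherwise unrestricted. Hence $f^W_G(x)$ is a fixed linear combination of integrals
$$\int\widetilde W(z_1,\dots,z_s)\,d\rho(z_1)\,d\pi(z_2)\cdots d\pi(z_s),$$
where $\widetilde W$ is $W_r$ with some arguments identified.

Replace the $s$ measures by their primed versions one at a time. All of them have bounded total variation, so by (9) each replacement changes the integral by $\mathcal O(\varepsilon)$. This proves (2).

**Step 4 - Simulation.** Let $\mathsf K$ compute $\widehat G_N$ from the $N$ observations and then sample from $P^{W,n}_{\widehat G_N}$. By convexity of total variation, (5), (2) and Theorem 1,
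$$\mathrm{TV}\big(\mathsf KP^{g,N}_G,P^{W,n}_G\big)\le\sqrt{\frac n{4\nu}}\;\mathbb E\|f^W_{\widehat G_N}-f^W_G\|_\mu\lesssim\sqrt{\frac nN},$$
uniformly in $G$. ∎

### A.4 Proof of Theorem 3

Proposition 1 and Theorem 2 show that (c) implies (a), and (a) clearly implies (b). Markov kernels do not increase total variation, so (3) with $p=2$ contradicts Definition 1 with $N=n^2$. It therefore suffices to prove (3) when $g$ is not free.

**Step 1 - A relation among parameter derivatives.** Take a nontrivial identity (1) with polynomial coefficients, all of degree less than $s$. Choose $v$ with $\beta_{1j}^\top v\ne0$ for all $j$, and differentiate the identity $s$ times in the direction $v$.

The resulting terms are multiples of $(\partial_v^aA_{jm})\,g^{(m+s-a)}(u_{\theta_j})$. We thus obtain an identity
$$\sum_{j,m}\tilde A_{jm}\,g^{(m)}(u_{\theta_j})\equiv0$$
in which every nonzero $\tilde A_{jm}$ has degree less than $m$. In particular only $m\ge1$ occurs. The identity is nontrivial, because the top coefficient for each $j$ has been multiplied by $(\beta_{1j}^\top v)^s$.

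Homogenize: $\tilde A_{jm}(x)=\sum_{|\alpha|=m}c_{j\alpha}(1,x)^\alpha$. For smooth $\psi$ define
$$T\psi=\sum_{j}\sum_{|\alpha|\ge1}c_{j\alpha}\,\partial_\theta^\alpha\psi(u_\theta)\big|_{\theta=\theta_j}=\sum_{j,m}\tilde A_{jm}\,\psi^{(m)}(u_{\theta_j}).$$
Then $Tg\equiv0$, whereas $T\sigma\not\equiv0$ because $\sigma$ is free. Fix an integer $r$ larger than the order of $T$, put $R=2pr$, and set $c_{j\alpha}=0$ for the remaining $\alpha$.

**Step 2 - Realizing $T$ by atoms.** Let $B_j$ be a convex piece of $B$ containing $\theta_j$, and let $O_j=\operatorname{int}B_j-\theta_j$. Consider the map
$$O_j^{k_j}\ni(\zeta_i)\longmapsto\Big(\sum_i\zeta_i^\alpha\Big)_{1\le|\alpha|\le R}.$$
Its differential is onto unless some nonzero polynomial of degree at most $R$, without constant term, has zero gradient at every $\zeta_i$. No such polynomial has zero gradient on all of $O_j$. By adding points one at a time we can reduce the space of offending polynomials to zero. So, for some $k_j$, the map is a submersion at some point $(\zeta'_{ji})_i$.

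Since $c_{j\alpha}t^{r-|\alpha|}\to0$ as $t\to0$, for small $t>0$ there are $\zeta_{ji}(t)\in O_j$ with
$$\sum_i\zeta_{ji}(t)^\alpha-\sum_i(\zeta'_{ji})^\alpha=\alpha!\,c_{j\alpha}\,t^{r-|\alpha|},\qquad1\le|\alpha|\le R.$$
Fix $\eta\in\Omega$ and put $k=\sum_jk_j$. Let $G_t$ have the atoms $(\theta_j+t\zeta_{ji}(t),\eta)$, and let $G'_t$ have the atoms $(\theta_j+t\zeta'_{ji},\eta)$. Both belong to $\mathcal G_k$ by convexity of the $B_j$.

**Step 3 - Conclusion.** For $\psi\in\{g,\sigma\}$, Taylor's formula gives
$$f^\psi_{G_t}-f^\psi_{G'_t}=t^r\,h(\cdot,\eta)\,T\psi+\mathcal O(t^{R+1})$$
uniformly on $\mathcal X$. We have $h(\cdot,\eta)\not\equiv0$ because $\Lambda h(\cdot,\eta)=1$, so the analytic function $h(\cdot,\eta)\,T\sigma$ is nonzero.

Take $t=n^{-1/(4r)}$. The distance in $L^2(\mu)$ is then of order $n^{-1/4}$ under $\sigma$ and is $o(n^{-p/2})$ under $g$. Now (3) follows from (5). ∎

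### A.5 Proof of Theorem 4

For any fixed ball $U$ and $r\le k$,
$$\sup_{x\in U}\prod_{j=1}^r|\ell_{w_j}(x)|\gtrsim\prod_{j=1}^r\|w_j\|\qquad\text{for all }w_j\in\mathbb R^{d+1}.\tag{10}$$
Indeed, by homogeneity we may take unit vectors, on which the left side is continuous and positive.

**Upper bound.** A jet functional acts by
$$T[\psi_1(u_\theta)\psi_2(\ell_\eta)]=\sum_{l,m}\Big(\sum_{j,s}P_{jslm}\,\psi_1^{(s)}(u_{\theta_j})\Big)\psi_2^{(m)}(\ell_{\eta_l}),\tag{11}$$
with distinct $\theta_j$, distinct $\eta_l$, and polynomials that depend only on $T$.

Suppose (11) vanishes for $(\psi_1,\psi_2)=(\sigma,\varphi)$. Lemma 4 in Appendix B shows that each bracket vanishes. Freeness of $\sigma$ then gives $P_{jslm}=0$. Thus Lemma 1 applies with $K'=\ell_\eta^m$. Writing $\varepsilon=\|f^\sigma_G-f^\sigma_{G_*}\|_\mu$, we get
$$\sup_{x\in\mathcal X}\Big|\sum_i\ell_{\eta_i}(x)^m-\sum_j\ell_{\eta_j^*}(x)^m\Big|\lesssim\varepsilon,\qquad0\le m\le k.$$

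If $G$ does not have $k_*$ atoms, then $m=0$ gives $\varepsilon\gtrsim1$ and (4) is trivial. Otherwise, by Newton's identities, the polynomials $\prod_i(z-\ell_{\eta_i}(x))$ and $\prod_j(z-\ell_{\eta^*_j}(x))$ have coefficients that differ by $\mathcal O(\varepsilon)$. Evaluating both at $z=\ell_{\eta_i}(x)$ and using (10) gives
$$\prod_{j=1}^{k_*}\|\eta_i-\eta_j^*\|\lesssim\varepsilon.$$
The same holds with $G$ and $G_*$ exchanged, which proves (4). Theorem 1 and Jensen's inequality give the rate.

**Lower bounds.** Fix interior points $\theta\in B$ and $(a,b)\in\Omega$. Suppose that two probability measures $\sum_iw_i\delta_{z_i}$ and $\sum_iw_i'\delta_{z'_i}$ on $\mathbb R$ have different supports and equal moments of all orders less than $m$.

Give $G$ the experts $(a,b+tz_i)$ and $G'$ the experts $(a,b+tz_i')$. Suppose the gates can be chosen so that the gating weights are $\lambda(x)w_i$ and $\lambda(x)w_i'$ for one bounded function $\lambda$. Then $\mathcal D(G,G')\asymp t$, and Taylor's formula gives $\|f^W_G-f^W_{G'}\|_\mu\lesssim t^m$.

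For $t=cn^{-1/(2m)}$, the total variation is at most $1/2$ by (5). Le Cam's two-point argument then gives $R_n(W)\gtrsim n^{-1/(2m)}$. It remains to construct the measures and the gates.

*(a) $m=k$.* Use $k$ gates equal to $\theta$ on both sides, so that the weights are equal. Let the $z_i$ be the roots of a degree $k$ polynomial $Q$ with simple real roots. Let the $z_i'$ be the roots of $Q+c$ for small $c\ne0$. Their power sums agree up to order $k-1$.

*(b) $m=2k-2$.* Use $k$ gates equal to $\theta$ in $G$ and $k-1$ such gates in $G'$. Normalization makes the weights $1/k$ and $1/(k-1)$. Lemma 2 below supplies the points.

*(c) $m=2k-1$.* Start from the uniform measure on $k$ distinct points. The map from the $k$ weights and $k$ points to the moments of orders $0,\dots,2k-1$ has an invertible Jacobian there, namely a confluent Vandermonde matrix with rescaled columns. So we can perturb the last moment alone. The support must change, since $k$ moments determine the weights on a given set of $k$ points. The new weights $w'_i$ are close to $1/k$, and the softmax produces them from the gates $(\beta_0+\log(kw_i'),\beta_1)\in B$. ∎

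The configuration needed in (b) is a real case of the extremal polynomial pairs studied in [18]. We give a direct proof.

**Lemma 2.** *There are uniform distributions on $k$ and on $k-1$ real points, with disjoint supports, whose moments agree up to order $2k-3$.*

*Proof.* Put $J=2k-2$ and consider nodes $0=y_0<\dots<y_J=1$. Place mass $1/k$ at the even-indexed nodes and $-1/(k-1)$ at the odd-indexed nodes. The distribution function of this signed measure is a step function with $J$ steps. Their heights are
$$\frac{i+1}k-\frac i{k-1}>0\quad\text{and}\quad\frac{i+1}k-\frac{i+1}{k-1}<0,\qquad i=0,\dots,k-2,$$
in alternation. By integration by parts, we need this step function to be orthogonal to all polynomials of degree at most $J-2$.

We show that suitable nodes exist for every height vector $s$ in the convex cone $\mathcal C=\{s\in\mathbb R^J:(-1)^{j-1}s_j>0\text{ for all }j\}$. We use the fact that a nonzero step function with this orthogonality changes sign at least $J-1$ times. Otherwise some polynomial of degree at most $J-2$ would match its signs.

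The set of $s\in\mathcal C$ that admit suitable nodes has three properties.

- It is nonempty. For any fixed nodes, the $J-1$ linear conditions on $s\in\mathbb R^J$ have a nonzero solution, which must lie in $\pm\mathcal C$.
- It is closed in $\mathcal C$. If nodes collided in a limit, we would get a nonzero orthogonal step function with at most $J-2$ sign changes.
- It is open, by the implicit function theorem. The Jacobian in the interior nodes has entries $(s_j-s_{j+1})y_j^m$ for $1\le j\le J-1$ and $0\le m\le J-2$, and is invertible.

Since $\mathcal C$ is connected, this set is all of $\mathcal C$. ∎

### A.6 Proof of Theorem 5

Let $\|f^\sigma_G-f^\sigma_{G_*}\|_\mu\le\varepsilon$ with $\varepsilon$ small. Write $\ell_i=\ell_{\eta_i}$ and $\ell_j^*=\ell_{\eta_j^*}$. Fix a closed ball $U\subset\mathcal X$ on which the values $\ell_j^*(x)$ are pairwise distinct.

**Step 1 - Localization.** The first half of the argument after (11) does not use (A.3). If (11) vanishes for $(\sigma,\varphi)$, then each bracket vanishes. So Lemma 1 applies with $K'=\sigma(u_\theta)\ell_\eta^m$. Hence, for any fixed polynomial $p(x,z)$ in $z$ with coefficients smooth on $U$,
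$$\Big\|\sum_i\sigma(u_i)\,p(\cdot,\ell_i)-\sum_j\sigma(u_j^*)\,p(\cdot,\ell_j^*)\Big\|_{C^2(U)}\lesssim\varepsilon.\tag{12}$$

First take $p=\prod_j(z-\ell_j^*(x))^2$. The second sum vanishes, the terms of the first are nonnegative, and $\sigma(u_i)\gtrsim1$. By (10), each $\eta_i$ lies within $\mathcal O(\varepsilon^{1/2})$ of some $\eta_j^*$. Let $\mathcal A_j$ be the set of indices assigned in this way to $j$.

Next let $p_j$ be the Hermite interpolation polynomial with $p_j(x,\ell_l^*(x))=\mathbf 1\{j=l\}$ and $\partial_zp_j(x,\ell_l^*(x))=0$ for all $l$. For $i\in\mathcal A_l$ we have $p_j(\cdot,\ell_i)=\mathbf 1\{j=l\}+\mathcal O(\varepsilon)$ in $C^2(U)$. Using $p_j$ and $(z-\ell_j^*)p_j$ in (12) gives
$$\Big\|\sum_{i\in\mathcal A_j}\sigma(u_i)-\sigma(u_j^*)\Big\|_{C^2(U)}\lesssim\varepsilon,\qquad\sup_U\Big|\sum_{i\in\mathcal A_j}\sigma(u_i)(\ell_i-\ell_j^*)\Big|\lesssim\varepsilon.\tag{13}$$

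By the first bound no $\mathcal A_j$ is empty, so $\Delta(\varepsilon)\lesssim\varepsilon^{1/2}$. By the second, $\mathcal A_j=\{i\}$ implies $\|\eta_i-\eta_j^*\|\lesssim\varepsilon$.

**Step 2 - The cost of splitting a gate.** We show that $|\mathcal A_j|\ge2$ implies $\|\beta_{1j}^*\|^2\lesssim\varepsilon$. Put
$$\kappa(s)=\frac1s-\frac1{1-s}.$$
If $\sigma(u_\theta)$ has value $s$ and directional derivative $y$ at a point, then its second derivative in that direction is $\kappa(s)y^2$.

For $s_1,s_2>0$ with $s_1+s_2<1$, consider the quadratic form
$$\kappa(s_1)y_1^2+\kappa(s_2)y_2^2-\kappa(s_1+s_2)(y_1+y_2)^2.$$
Its diagonal entries are positive because $\kappa$ is decreasing. Its determinant is
$$\kappa(s_1)\kappa(s_2)-\kappa(s_1+s_2)\big(\kappa(s_1)+\kappa(s_2)\big)=\frac2{(1-s_1)(1-s_2)(s_1+s_2)}>0.$$
So the form is positive definite, uniformly on compact sets of $(s_1,s_2)$. Merging terms one at a time yields
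$$\sum_i\kappa(s_i)y_i^2-\kappa\Big(\sum_is_i\Big)\Big(\sum_iy_i\Big)^2\gtrsim\sum_iy_i^2\tag{14}$$
for between $2$ and $k$ terms, provided that $s_i\gtrsim1$ and $1-\sum_is_i\gtrsim1$.

Apply (14) to the gates in $\mathcal A_j$ at the center of $U$, in the direction of $\beta_{1j}^*$. Let $s^*,y^*$ be the corresponding quantities for $\sigma(u^*_j)$. By (13),
$$\sum_is_i=s^*+\mathcal O(\varepsilon),\qquad\sum_iy_i=y^*+\mathcal O(\varepsilon),\qquad\sum_i\kappa(s_i)y_i^2=\kappa(s^*)(y^*)^2+\mathcal O(\varepsilon).$$
So the left side of (14) is $\mathcal O(\varepsilon)$. It follows that $\|\beta_{1j}^*\|^2\asymp(y^*)^2\lesssim\varepsilon$.

If $\gamma^2\ge C\varepsilon$ with $C$ large, every $\mathcal A_j$ is therefore a singleton, and $\Delta(\varepsilon)\lesssim\varepsilon$.

**Step 3 - Lower bounds.** Moving one expert by $c\varepsilon$ shows that $\Delta(\varepsilon)\gtrsim\varepsilon$.

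Now suppose $\|\beta_{1j}^*\|=\gamma$. Define $\theta=(\beta_0,\beta_1)$ by
$$2\sigma(\beta_0)=\sigma(\beta_{0j}^*),\qquad2\sigma'(\beta_0)\beta_1=\sigma'(\beta_{0j}^*)\beta_{1j}^*.$$
Then $\beta_0\in[-M,M]$ and $\|\beta_1\|\le\gamma$, so $\theta\in B$. Moreover $2\sigma(u_\theta)=\sigma(u_j^*)+\mathcal O(\gamma^2)$ on $\mathcal X$.

Form $G$ by replacing the $j$th atom of $G_*$ with the two atoms $(\theta,(a_j^*,b_j^*\pm t))$. For small $t$ we have $\mathcal D(G,G_*)=t$ and $\|f^\sigma_G-f^\sigma_{G_*}\|_\mu\lesssim\gamma^2+t^2$. When $\gamma^2\le c\varepsilon$ with $c$ small, we may take $t\asymp\varepsilon^{1/2}$. ∎

## B Linear Independence of Gates and Experts

Separating neurons by their complex poles is a classical idea; see Fefferman [4]. An argument close to Lemma 3, with polynomial coefficients, appears in [1].

**Lemma 3.** *Assume (A.3). Consider an identity (1) for $g=\sigma$, and a direction $v$ with $\alpha_j:=\beta_{1j}^\top v\ne0$ for all $j$. If the $A_{jm}$ are real analytic and are polynomials along every line parallel to $v$, then they all vanish.*

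*Proof.* Suppose not, and discard every $j$ whose coefficients all vanish. Choose $j$ with $|\alpha_j|$ maximal, and let $m$ be maximal with $A_{jm}\not\equiv0$. Choose $x_0$ with $A_{jm}(x_0)\ne0$ such that the numbers $\gamma_l=u_{\theta_l}(x_0)$ satisfy $\gamma_l\ne\pm\gamma_j$ for $l\ne j$. This is possible by (A.3).

On the line $x_0+sv$, the identity extends meromorphically to $s\in\mathbb C$. For each odd prime $p$, the point $s_p=(\mathrm i\pi p-\gamma_j)/\alpha_j$ is a pole of $\sigma(\alpha_js+\gamma_j)$. It can be a pole of $\sigma(\alpha_ls+\gamma_l)$ only if $\lambda=\alpha_l/\alpha_j$ satisfies $\gamma_l=\lambda\gamma_j$ and $p\lambda\in\mathbb Z$.

If this happened for two primes, $\lambda$ would be an integer. Then $\lambda=\pm1$ and $\gamma_l=\pm\gamma_j$, which we excluded. So at infinitely many $s_p$ only the terms with index $j$ can be singular.

The poles of $\sigma^{(m)}$ have higher order than those of all lower derivatives. The nonzero polynomial $A_{jm}(x_0+sv)$ must therefore vanish at infinitely many $s_p$, a contradiction. ∎

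Let $\mathcal M$ be the ring of real analytic functions on $\mathbb R^d$ whose restriction to every line is tame. It contains $\mathbb R[x]$ and every $g^{(m)}(u_\theta)$ with $g$ tame.

**Lemma 4.** *Let $\ell_1,\dots,\ell_J$ be nonconstant affine functions with $\ell_j\ne\pm\ell_l$ for $j\ne l$. Then the functions $1$ and $\varphi^{(m)}(\ell_j)$, for $j\le J$ and $m\ge0$, are linearly independent over $\mathcal M$.*

*Proof.* Put $\chi(z)=\tau_1z+\tau_3z^3$. The poles of $\varphi$ are the points where $\chi(z)\in\mathrm i\pi(2\mathbb Z+1)$. For $z=t+\mathrm iy$,
$$\operatorname{Re}\chi(z)=t\big(\tau_1+\tau_3(t^2-3y^2)\big).$$
So the poles lie on the imaginary axis or on the hyperbola $\Gamma=\{3y^2-t^2=\tau_1/\tau_3\}$. On $\Gamma$ we have $\chi(z)=\mathrm i(8\tau_3y^3-2\tau_1y)$. Hence, for large $R$, the hyperbola carries at least $cR^3$ distinct poles of modulus at most $R$.

Suppose $A_0+\sum A_{jm}\varphi^{(m)}(\ell_j)\equiv0$ with coefficients in $\mathcal M$ and some $A_{jm}\not\equiv0$. Take $m$ maximal for this $j$. Choose a line on which $A_{jm}$ is not identically zero and on which $\ell_l=\alpha_ls+\gamma_l$, with all $\alpha_l\ne0$ and with $\gamma_l\ne\pm\gamma_j$ for $l\ne j$. After clearing denominators, the coefficients are entire functions of $s$ of order at most two.

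The hyperbola $\Gamma_l=(\Gamma-\gamma_l)/\alpha_l$ has center $-\gamma_l/\alpha_l$ and scale $1/|\alpha_l|$. Thus $\Gamma_l\ne\Gamma_j$ for $l\ne j$. A hyperbola meets a line or a different hyperbola in finitely many points. So all but finitely many poles of $\varphi(\ell_j)$ on $\Gamma_j$ are poles of no other $\varphi(\ell_l)$.

As in Lemma 3, the coefficient of $\varphi^{(m)}(\ell_j)$ vanishes at each of these poles. It therefore has at least $cR^3$ zeros in $|s|\le R$ for large $R$. By Jensen's formula, a nonzero entire function of order at most two has only $\mathcal O(R^{5/2})$ zeros there. This contradiction shows that all $A_{jm}$ vanish, and then so does $A_0$. ∎

*Proof of Proposition 1.* The sigmoid is clearly tame. Lemma 3 gives the rest of (a). It also gives (c), since in that case every element of $\mathcal H$ is a polynomial along lines parallel to $v$.

For (b), polynomial experts have $\mathcal H\subset\mathbb R[x]$, so freeness implies compatibility. For GELU networks, choose one representative from each pair $\pm\ell$ of nonconstant affine functions. We have $\varphi(-z)=\varphi(z)-z$, and constant neurons contribute only polynomials. So every $A\in\mathcal H$ has the form
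$$A=Q_0+\sum_{l,m}Q_{lm}\,\varphi^{(m)}(\ell_l),\qquad Q_0,Q_{lm}\in\mathbb R[x],\tag{15}$$
where the $\ell_l$ are representatives. By Lemma 4 this form is unique.

Insert (15) into (1) and collect the coefficients of $1$ and of each $\varphi^{(m)}(\ell_l)$. These coefficients lie in $\mathcal M$, so they vanish by Lemma 4. Each of them is an expression of the form (1) with polynomial coefficients. Freeness of $g$ makes those polynomials zero, which proves compatibility.

For the first case of (d), define $\Lambda A=\sum_lQ_{l0}$ using (15). For every nonconstant $\ell$, whether or not it is a representative, the identity $\varphi(-z)=\varphi(z)-z$ gives $\Lambda\varphi(\ell)=1$ and $\Lambda\varphi^{(m)}(\ell)=0$ for $m\ge1$. Hence
$$\Lambda\,\partial_\eta^\alpha h=\partial_\eta^\alpha(c_1+\dots+c_L)=\mathbf 1\{\alpha=0\}.$$

For the second case, take the neurons occurring on $\Omega$ as representatives and define $\Lambda A=Q_0/c_0$. Then $Q_0=c_0$ for $h$ itself, and $Q_0=0$ for each of its parameter derivatives of positive order. ∎
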